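# ProxyPub: One Differentially Private Table for All Truthful Anonymizations With Large Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** An anonymized table is truthful if its rows generalize distinct records of the input. Truthful publishing and synthetic data are usually treated as alternatives. We show that, on a finite domain with a public family of permitted generalizations, the first can be obtained from the second by post-processing. Our mechanism publishes one differentially private synthetic table. A recipient may anonymize it with any algorithm based on these generalizations and on suppression, and then delete about $\sqrt{Kc}$ rows from each equivalence class of size $c$. The result is truthful for the *real* table. Conversely, every anonymization of the real table, reduced in the same way, is an anonymization of the synthetic one. Both statements hold for all anonymizations simultaneously with high probability, and for $\delta>0$ the first holds with certainty. The threshold $K$ is independent of the number of records. For cell suppression on $m$ binary attributes, $\epsilon\le1$ and $0\le\delta\le(\epsilon/m)^4$, we determine its optimal value up to a constant factor: $K=\Theta\big(m^{3/2}\sqrt{\min\{m,\ln(1/\delta)\}}/\epsilon\big)$. The results are information-theoretic, and the mechanism is not computationally efficient.

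**Keywords:** Differential privacy, $k$-anonymity, truthfulness, local recoding, synthetic data.

## 1 Introduction

Generalization and suppression remain popular because they do not invent data. Each published row is a correct, if imprecise, statement about a different individual. Many algorithms use these transformations to achieve $k$-anonymity, and they optimize many different measures of quality. Their outputs can be attacked, however, both individually [4] and in combination [9].

Li et al. [18] showed that sampling, a fixed generalization and the suppression of small classes together give differential privacy. Bild, Kuhn and Prasser [1] developed this idea into SafePub, which also searches for a good generalization. Their aim was a truthful, non-interactive method that serves many applications. SafePub reaches this aim in part:

- It is confined to full-domain generalization.
- Each quality model needs its own sensitivity analysis.
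- The curator must choose the model in advance, and a release for a second purpose needs a new privacy budget.
- Sampling discards, in expectation, at least a fraction $e^{-\epsilon}$ of even the largest classes.

We ask whether these restrictions are necessary. Can one private publication give its recipients approximately *every* $k$-anonymization of the real table, without ever giving them a false row? If so, how large must $k$ be?

### 1.1 Contributions and Outline

We answer the first question affirmatively for every finite domain and every public family of generalizations, provided that $k$ exceeds a threshold $K$. The publication is a synthetic table, which we call a *proxy*. Anonymizations can be transferred between the proxy and the real table, in either direction, at a loss of about $\sqrt{Kc}$ rows per class of size $c$. This includes local recoding, in which classes may overlap arbitrarily.

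Consider hierarchies or intervals on a domain of $N$ possible records, with $\epsilon\le1$ and success probability $9/10$. We obtain
$$K=O\Big(\frac{\ln^{3/2}N\,\sqrt{\ln(1/\delta)}}{\epsilon}\Big)\ \text{ for }\ \frac1N\le\delta\le\frac12,\qquad K=O\Big(\frac{\ln^2N}{\epsilon}\Big)\ \text{ for }\ \delta=0 .$$
Recipients can choose their quality models after seeing the proxy. For a class of models that includes all six in [1], and for $k\ge16K$, they obtain a fraction $1-4\sqrt{K/k}$ of the quality of the best non-private $k$-anonymization.

We answer the second question for cell suppression on binary attributes. For sufficiently small $\delta$ our thresholds are optimal up to constant factors. The lower bound applies even to publications that only tell empty classes from large ones. In this setting, exact truthfulness of all releases therefore costs only a constant factor in the threshold.

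The upper bounds have two ingredients. The first reduces truthfulness to the accuracy of certain counts, where the permitted error grows with the complexity of the set being counted. The second is a pair of search strategies that achieve this accuracy with no dependence on the number of records.

Section 2 fixes notation and Section 3 states the main theorems. Sections 4 and 5 explain how a proxy is used. Section 6 presents the search strategies, and Section 7 completes the analysis. Sections 8 to 10 cover earlier work, limitations and open problems.

## 2 Background and Preliminaries

### 2.1 Datasets

Records belong to a finite domain $\Omega=\Omega_1\times\dots\times\Omega_m$ of size $N\ge2$. A *dataset* $D$ is a finite multiset of records, identified with its vector of multiplicities. For any vector $u$ indexed by $\Omega$ and any $A\subseteq\Omega$ we write $u(A)=\sum_{x\in A}u(x)$.

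### 2.2 Transformation Models

We identify a generalized record with the set of records that it covers. A *transformation model* is a public family $\mathcal G$ of non-empty subsets of $\Omega$ with $\Omega\in\mathcal G$. Three examples are of particular interest.

- With *generalization hierarchies*, $\mathcal G$ consists of all products of one node per attribute, and $|\mathcal G|\le N^2$.
- With ordered attributes, $\mathcal G$ may consist of all products of *intervals*, as in Mondrian [17]. Again $|\mathcal G|\le N^2$.
- With *cell suppression* on $\Omega=\{0,1\}^m$, $\mathcal G$ consists of the $3^m$ subcubes.

### 2.3 Truthfulness

**Definition 1** (Release). A *release* is a function $R:\mathcal G\to\mathbb N_0$. It represents the table with $R(G)$ copies of the row $G$, which form the *class* of $G$. It is *$k$-anonymous* if every non-empty class has at least $k$ rows. It is *truthful for $D$* if its rows can be matched to distinct records of $D$ so that each row covers its record.

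Unmatched records count as suppressed. Every table obtained from $D$ by sampling, generalization and suppression is truthful for $D$. Hall's marriage theorem gives the following criterion.

**Theorem 1** ([14]). *$R$ is truthful for $D$ if and only if $\sum_{G\in J}R(G)\le D\big(\bigcup J\big)$ for every $J\subseteq\mathcal G$.*

### 2.4 Differential Privacy

**Definition 2** (Differential privacy). A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if $P[\mathcal M(D)\in E]\le e^\epsilon P[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D,D'$ that differ by the addition or removal of one record.

We use four standard facts [5]. Post-processing preserves privacy. The parameters add under adaptive composition. Adding independent Laplace noise of scale $1/\epsilon$ to all multiplicities is $(\epsilon,0)$-private. Finally, if $D$ and $D'$ differ by $w$ records, then $P[\mathcal M(D)\in E]\le e^{w\epsilon}(P[\mathcal M(D')\in E]+w\delta)$.

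Throughout, $0<\epsilon\le1$, and constants in asymptotic notation are absolute.

## 3 Overview of the Approach

**Definition 3** (Proxy). For $K\ge1$ and a release $R$, let
$$\mathrm{trim}_K(R)(G)=\max\Big\{0,\Big\lfloor R(G)-\sqrt{K\,R(G)}\Big\rfloor\Big\}.$$
A dataset $S$ is *$K$-sound* for $D$ if $\mathrm{trim}_K(R)$ is truthful for $D$ whenever $R$ is truthful for $S$. It is a *$K$-proxy* for $D$ if, in addition, $D$ is $K$-sound for $S$.

Trimming requires no access to $D$. It removes classes with at most $K$ rows and leaves much larger classes almost intact.

**Theorem 2** (Private proxies). *Let $\mathcal G$ be any transformation model on a finite domain of size $N$, and let $0<\epsilon\le1$.*

*(a) For $0<\delta\le1/2$ there is an $(\epsilon,\delta)$-differentially private mechanism whose output is always $K$-sound for its input, and is a $K$-proxy with probability at least $1-\delta/10$, where*
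$$K=O\Big(\frac1\epsilon\,\ln\frac{N|\mathcal G|}{\delta}\,\sqrt{\ln\frac N\delta\,\ln\frac1\delta}\Big).$$

*(b) For $0<\gamma\le1/10$ there is an $(\epsilon,0)$-differentially private mechanism whose output is a $K$-proxy for its input with probability at least $1-\gamma$, where*
$$K=O\Big(\frac1\epsilon\,\ln N\,\ln\frac{|\mathcal G|}{\gamma}\Big).$$

**Theorem 3** (Optimal threshold). *Consider cell suppression on $m$ binary attributes, where $m$ exceeds an absolute constant. Let $0<\epsilon\le1$ and $0\le\delta\le(\epsilon/m)^4$. The infimum of all $K$ for which some $(\epsilon,\delta)$-differentially private mechanism outputs a $K$-proxy with probability at least $9/10$ on every dataset is*
$$\Theta\Big(\frac{m^{3/2}\sqrt{\min\{m,\ln(1/\delta)\}}}{\epsilon}\Big).$$

The mechanism aims at a numerical condition, which we now define.

**Definition 4** (Closeness). Let $\mathcal A$ be the family of non-empty sets of the form
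$$A=(G_1\cup\dots\cup G_i)\setminus(G_{i+1}\cup\dots\cup G_j),\qquad 1\le i\le j,\quad G_1,\dots,G_j\in\mathcal G.$$
The *complexity* $\|A\|$ is the least possible $j$. Non-negative vectors $u,u'$ are *$\eta$-close* if
$$\big|\sqrt{u(A)}-\sqrt{u'(A)}\big|\le\sqrt{\eta\|A\|}\qquad\text{for all }A\in\mathcal A.$$

Two vectors that are $\eta$-close to a third are $4\eta$-close to each other. At most $j|\mathcal G|^j\le(2|\mathcal G|)^j$ sets have complexity $j$. Hence the weights
$$p(A)=(4|\mathcal G|)^{-\|A\|}$$
have sum at most one.

Figure 1 shows the mechanism, which we call ProxyPub. It first computes a private baseline $b$. What remains of the data is a vector $a$ whose entries lie in a range independent of the number of records. A search strategy approximates $a$, and the result is converted into a table.

> **Input:** Dataset $D$, parameters $\epsilon$ and $\gamma\le1/10$
> **Output:** Dataset $S$
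>
> 1. $z\leftarrow(2/\epsilon)\ln(2N/\gamma)$
> 2. $b(x)\leftarrow\max\{0,\ D(x)+\mathrm{Lap}(2/\epsilon)-z\}$, independently for all $x$
> 3. $a(x)\leftarrow\min\{\max\{D(x)-b(x),0\},\,2z\}+z/N$ for all $x$
> 4. $\mu\leftarrow$ output of a search strategy on $a$
> 5. $S\leftarrow$ the first dataset, in a fixed order, that is $4\eta$-close to $b+\mu$, or the empty dataset if there is none
> 6. In case (a) only: if $S$ is not a $256\eta$-proxy for $D$, replace it by the empty dataset
> 7. **return** $S$

**Fig. 1.** The ProxyPub mechanism. The value of $\eta$ depends on the search strategy and is given in Section 6.

## 4 Anonymization Operator

Accurate sizes of individual classes do not guarantee truthfulness. Two generalized records may each cover $c$ records of both $S$ and $D$, while these records are different in $S$ and the same in $D$. Publishing $c$ copies of each is then truthful for $S$, but it invents $c$ individuals with respect to $D$. By Theorem 1 we must control all unions, including those that mix classes of very different sizes. Closeness suffices for this.

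**Theorem 4.** *If the datasets $S$ and $D$ are $\eta$-close and $\eta\ge1$, then $S$ is a $16\eta$-proxy for $D$.*

*Proof.* By symmetry it suffices to prove soundness. Let $R$ be truthful for $S$, and fix a matching that witnesses this. Let $J$ be any set of generalized records whose classes are non-empty after trimming. For $i\ge0$ define
$$J_i=\{G\in J:R(G)\ge4^i\},\qquad A_i=\bigcup(J_i\setminus J_{i+1})\ \setminus\ \bigcup J_{i+1}.$$
The sets $A_i$ partition $\bigcup J$, and every non-empty $A_i$ satisfies $\|A_i\|\le|J_i|$.

Let $n_i$ be the number of rows of the classes in $J$ that are matched to records lying in $A_i$. Then $n_i\le S(A_i)$, so closeness gives $\sqrt{D(A_i)}\ge\sqrt{n_i}-\sqrt{\eta|J_i|}$. It follows that
$$D(A_i)\ge n_i-2\sqrt{\eta|J_i|n_i}\ge n_i-\sqrt\eta\,\big(2^i|J_i|+2^{-i}n_i\big).\tag{1}$$
The first inequality is trivial if $n_i<\eta|J_i|$ and follows by squaring otherwise.

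We now sum over $i$. A record $G$ lies in $J_i$ only if $2^i\le\sqrt{R(G)}$, and therefore
$$\sum_i2^i|J_i|\le2\sum_{G\in J}\sqrt{R(G)}.$$
If a row $G$ is matched into $A_i$, then $G\notin J_{i+1}$, so $2^{-i}<2/\sqrt{R(G)}$. There are $R(G)$ rows equal to $G$, and therefore
$$\sum_i2^{-i}n_i\le2\sum_{G\in J}\sqrt{R(G)}.$$
Since $\sum_in_i=\sum_{G\in J}R(G)$, inequality (1) yields
$$D\Big(\bigcup J\Big)\ge\sum_{G\in J}\Big(R(G)-4\sqrt{\eta R(G)}\Big)\ge\sum_{G\in J}\mathrm{trim}_{16\eta}(R)(G).$$
Theorem 1 completes the proof. ∎

## 5 Quality Assessment

A recipient of $S$ can choose from the finite solution space
$$\mathcal R(S)=\{\mathrm{trim}_K(R):R\text{ is truthful for }S\}.$$
This choice is post-processing. It may use any algorithm and any quality model, and it may be repeated without limit. To compare the result with the non-private optimum, we need only that quality does not collapse when a few rows are removed.

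**Definition 5.** A non-negative function $q$ of releases is *proportional* if $q(R')\ge(1-\alpha)q(R)$ whenever $0\le\alpha\le1$ and $(1-\alpha)R\le R'\le R$.

All six score functions of [1] are proportional when they are measured as the gain over suppressing everything and the table size $n$ is treated as a public constant.

- Granularity and Intensity have the form $\sum_Gu(G)R(G)$ with $u\ge0$.
- Group Size counts non-empty classes.
- The classification score is a sum of maxima of class sizes.
- The scores for Discernibility and Non-Uniform Entropy are sums of terms $c\max\{0,1-c/n\}$, where $c$ is a sum of class sizes.

**Theorem 5.** *Let $S$ be a $K$-proxy for $D$. For every proportional $q$ and every $k\ge16K$, a maximizer $R^*$ of $q$ over $\mathcal R(S)$ is truthful for $D$ and satisfies*
$$q(R^*)\ge\Big(1-4\sqrt{K/k}\Big)\max\{q(R):R\text{ is $k$-anonymous and truthful for }D\}.$$

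*Proof.* Truthfulness follows from soundness. Let $R$ attain the maximum on the right. Then $\mathrm{trim}_K(R)$ is truthful for $S$, so $R'=\mathrm{trim}_K(\mathrm{trim}_K(R))$ belongs to $\mathcal R(S)$. One trimming removes at most $\sqrt{Kc}+1\le2\sqrt{Kc}$ rows from a class of size $c\ge1$. Thus
$$R(G)-4\sqrt{KR(G)}\le R'(G)\le R(G).\tag{2}$$
Every non-empty class of $R$ has at least $k$ rows, so proportionality applies with $\alpha=4\sqrt{K/k}$. ∎

## 6 Search Strategies

Both strategies receive a vector $a\in[z/N,3z]^\Omega$. In this section, privacy refers to inputs that differ in one coordinate by at most one. Both strategies combine multiplicative updates [15, 16] with the exponential mechanism [20].

### 6.1 Approximate Differential Privacy

Define
$$L=\ln\frac1\gamma,\qquad\Lambda=3\ln\frac N\gamma,\qquad\theta=\frac{\epsilon}{8\sqrt{\Lambda L}},\qquad\eta=\frac{16\,(7\Lambda+\ln(4|\mathcal G|))}{\theta}.$$
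From $N\ge2$ and $\gamma\le1/10$ we obtain
$$1\le L\le\Lambda/3,\qquad e^\Lambda\ge200N^2/\gamma,\qquad 1/8\le\theta z\le\Lambda,\qquad\eta\ge z.\tag{3}$$

The state of the search consists of two numbers $h(x)$ and $v(x)$ for each $x\in\Omega$. They determine an estimate and a priority:
$$\mu(x)=ze^{2h(x)},\qquad y(x)=e^{h(x)-v(x)-\Lambda}.$$
The state is *admissible* if $|h(x)|\le\Lambda$ and $0\le v(x)\le\Lambda$ for all $x$. In that case $e^{-3\Lambda}\le y(x)\le1$.

A *move* is a triple $(A,t,\xi)$ consisting of a set $A\in\mathcal A$, a step $t\in\{\pm2^{-i}:i\ge3\}$ and a cutoff $\xi\in(0,1]$. It acts on $B=\{x\in A:y(x)\ge\xi\}$. Its score is $g_t(B)$, where
$$g_t(x)=t\,(a(x)-\mu(x))-2t^2(a(x)+\mu(x)).$$
The *prior* gives the pair $(A,t)$ probability $p(A)|t|$ and draws $\xi$ uniformly. These probabilities sum to at most $1/2$. The remaining probability goes to the outcome STOP, whose score is zero.

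> **Input:** Vector $a$
> **Output:** Vector $\mu$
>
> 1. $h\leftarrow0$, $v\leftarrow0$
> 2. **while** the state is admissible **do**
>    - draw an outcome from the prior reweighted by $\exp(\theta\cdot\text{score})$
>    - **if** it is STOP, **return** $\mu$
>    - for all $x\in B$, set $h(x)\leftarrow h(x)+t$ and $v(x)\leftarrow v(x)+t^2$
> 3. **return** $\mu$

**Fig. 2.** The search strategy for approximate differential privacy.

The number of draws can be very large. However, the privacy cost of a point $x$ will be controlled by $v(x)$ alone. The difficulty is that a point may lie in many inaccurate sets without being responsible for their errors, so that $v(x)$ grows too quickly. The cutoff allows such points to be left out.

To show that they are left out often enough, we use a potential that weights $x$ by $1/y(x)$. These weights vary too much to be used in a score of low sensitivity. The next lemma shows that, with a uniform cutoff, the unweighted score controls the weighted progress on average. Its proof is in Appendix A.

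**Lemma 6.** *Let $\psi(u)=u\ln u-u$. Given finitely many numbers $g_i\in\mathbb R$ and $y_i\in(0,1]$, put $\Gamma(\xi)=\sum_{i:y_i\ge\xi}g_i$. Then*
$$\int_0^1e^{\Gamma(\xi)}\sum_{i:y_i\ge\xi}\frac{g_i}{y_i}\,d\xi\ \ge\ \psi\Big(\int_0^1e^{\Gamma(\xi)}d\xi\Big).$$

**Theorem 7.** *For every $a\in[z/N,3z]^\Omega$, the search in Figure 2 terminates almost surely. With probability at least $1-\gamma/2$ its output is $\eta$-close to $a$.*

*Proof.* Define the potential
$$\Phi=\sum_xe^{v(x)-h(x)}(a(x)+\mu(x))=e^{-\Lambda}\sum_x\frac{a(x)+\mu(x)}{y(x)}.$$
Initially $\Phi\le4Nz$.

*One draw.* For $x\in B$, a move multiplies the term containing $a(x)$ by $e^{t^2-t}$ and the term containing $\mu(x)$ by $e^{t^2+t}$. For $|t|\le1/8$ we have $e^{t^2\pm t}\le1\pm t+2t^2$. The change in potential therefore satisfies
$$\Delta\Phi\le-e^{-\Lambda}\sum_{x\in B}\frac{g_t(x)}{y(x)}.$$

Let $Z$ be the prior expectation of $\exp(\theta\cdot\text{score})$, which is the normalizing constant of the draw. For each pair $(A,t)$, apply Lemma 6 to the numbers $\theta g_t(x)$ and $y(x)$ with $x\in A$. STOP corresponds to the empty list, for which the lemma reads $0\ge\psi(1)$. Averaging over the prior and using the convexity of $\psi$, we get
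$$\mathbb E[\Delta\Phi\mid\text{state}]\le-\frac{e^{-\Lambda}}{\theta}\,\frac{\psi(Z)}{Z}=-\frac{e^{-\Lambda}}{\theta}(\ln Z-1)\le-\frac{e^{-\Lambda}}{\theta}\Big(1-\frac eZ\Big).\tag{4}$$

*All draws.* Let $T$ be the number of draws and $Z_i$ the normalizing constant of draw $i$. Given the past, that draw is STOP with probability between $1/(2Z_i)$ and $1/Z_i$. Since STOP occurs at most once, $\mathbb E\sum_{i\le T}1/Z_i\le2$. Summing (4) over the first $\min\{T,j\}$ draws gives, for every $j$,
$$\mathbb E\,\Phi_{\min\{T,j\}}+\frac{e^{-\Lambda}}\theta\,\mathbb E\min\{T,j\}\le4Nz+\frac{2e\cdot e^{-\Lambda}}{\theta}\le5Nz,$$
where the last step uses (3). Monotone convergence and Fatou's lemma now yield
$$\mathbb E\,T\le5N\theta ze^{\Lambda},\qquad\mathbb E\,\Phi_T\le5Nz.$$
In particular, the search terminates almost surely.

*Two unlikely events.* The contribution of $x$ to $\Phi$ is at least $(z/N)e^{v(x)}(e^{-h(x)}+e^{h(x)})$. An inadmissible state therefore has $\Phi\ge ze^\Lambda/N$. By Markov's inequality, the search ends in such a state with probability at most $5N^2e^{-\Lambda}$.

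The probability of drawing STOP in a state with $Z\ge e^{3\Lambda}$ is at most $e^{-3\Lambda}\,\mathbb E\,T\le5Ne^{-\Lambda}$. By (3), the two probabilities sum to at most $\gamma/2$.

*Accuracy.* Suppose that neither event occurs, so that the final state is admissible and has $Z<e^{3\Lambda}$. Every cutoff $\xi\le e^{-3\Lambda}$ gives $B=A$. Hence $Z\ge p(A)|t|e^{-3\Lambda}e^{\theta g_t(A)}$, and for all $A$ and $t$,
$$\theta g_t(A)\le6\Lambda+\ln(1/|t|)+\|A\|\ln(4|\mathcal G|).\tag{5}$$

Fix $A$ and put $s=|\sqrt{a(A)}-\sqrt{\mu(A)}|$. We must show that $s^2\le\eta\|A\|$, so we may assume $s^2\ge z$. Let
$$t^*=\frac{a(A)-\mu(A)}{4(a(A)+\mu(A))}.$$
As $0<|t^*|<1/4$, there is a permitted step $t$ of the same sign with $|t^*|/2\le|t|\le|t^*|$. It satisfies
$$g_t(A)\ge\frac{|t|}2\,|a(A)-\mu(A)|\ge\frac{(a(A)-\mu(A))^2}{16(a(A)+\mu(A))}\ge\frac{s^2}{16}.$$
Moreover, $a(A)\le3Nz$ and $s\ge\sqrt z$ imply
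$$|t|\ge\frac{s}{8(2\sqrt{a(A)}+s)}\ge\frac1{8(2\sqrt{3N}+1)}\ge e^{-\Lambda}.$$
Substituting both bounds into (5) gives $s^2\le\eta\|A\|$. ∎

The privacy proof charges a point only for the moves that act on it. This form of accounting goes back to [13]; see also [6].

**Theorem 8.** *The search in Figure 2 is $(\epsilon/2,\gamma)$-differentially private.*

*Proof.* Let $a$ and $a'$ differ at $x_0$ by at most one. Let $P$ and $P'$ be the corresponding laws of the sequence of outcomes, which is almost surely finite under both. This sequence determines all states and the output.

Let $\Delta_i$ be the score of outcome $i$ under $a$ minus its score under $a'$. It vanishes unless the outcome is a move with $x_0\in B$, in which case $|\Delta_i|\le|t|+2t^2\le\frac54|t|$. The search halts as soon as $v(x_0)>\Lambda$, so every sequence satisfies
$$\sum_i\Delta_i^2\le\tfrac{25}{16}\big(\Lambda+\tfrac1{64}\big)\le2\Lambda.\tag{6}$$

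Write $\mathbb E'_i$ for expectation under $P'$ given the earlier draws. By Jensen's inequality, the likelihood ratio of draw $i$ is
$$\rho_i=\frac{e^{\theta\Delta_i}}{\mathbb E_i'e^{\theta\Delta_i}}\le e^{\theta(\Delta_i-\mathbb E_i'\Delta_i)}.$$
Put $\omega=1+4L/\epsilon\le5L/\epsilon$ and $u_i=\omega\theta\Delta_i$. Then $\omega\theta\le1$, so $|u_i|\le1/2$ and $e^{u_i-u_i^2}\le1+u_i$. Consequently,
$$\mathbb E'_i\big[\rho_i^\omega e^{-u_i^2}\big]\le e^{-\mathbb E'_iu_i}(1+\mathbb E'_iu_i)\le1.$$

The products of the factors $\rho_i^\omega e^{-u_i^2}$ thus form a non-negative supermartingale under $P'$. By (6), the total likelihood ratio $\rho=\prod_i\rho_i$ satisfies $\mathbb E'\rho^\omega\le e^{2\omega^2\theta^2\Lambda}\le e^L$. Hence
$$P[\rho>e^{\epsilon/2}]\le e^{-(\omega-1)\epsilon/2}\,\mathbb E'\rho^\omega\le e^{-L}=\gamma.$$
This implies $P[E]\le e^{\epsilon/2}P'[E]+\gamma$ for every event $E$. ∎

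### 6.2 Pure Differential Privacy

The second strategy draws an entire sequence of updates at once. In this subsection,
$$\theta=\frac{\epsilon}{2\ln(3N)},\qquad\eta=\frac{\ln(32|\mathcal G|/\gamma)}{\theta}.$$
Again $\eta\ge z$.

A *letter* is a pair $(A,\pm)$ with $A\in\mathcal A$, and its weight is $p(A)/4$. It updates a vector $\mu\in[z/N,3z]^\Omega$ in two steps. First, $\mu$ is rescaled on $A$ so that $\sqrt{\mu(A)}$ becomes $\max\{0,\sqrt{\mu(A)}\pm\sqrt{\eta\|A\|}\}$. Second, every entry is clipped to $[z/N,3z]$.

For a finite word $w$, let $\mu_w$ be the result of applying its letters in order to the constant vector $z$. Let $W(w)$ be the product of their weights. The letter weights sum to at most $1/2$, so $\sum_wW(w)\le2$. The strategy draws $w$ with probability
$$\pi(w)\propto W(w)e^{\theta Q(\mu_w)},\qquad Q(\mu)=\sum_x\big(a(x)\ln\mu(x)-\mu(x)\big),$$
and returns $\mu_w$. This distribution exists because $Q(\mu_w)$ is bounded.

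**Theorem 9.** *This strategy is $(\epsilon/2,0)$-differentially private. For every $a\in[z/N,3z]^\Omega$, its output is $\eta$-close to $a$ with probability at least $1-\gamma/2$.*

*Proof.* Changing $a(x_0)$ by $\Delta\in[-1,1]$ changes $Q(\mu_w)$ by $\Delta\ln\mu_w(x_0)$. As $w$ varies, this quantity stays in an interval of length $\ln(3N)$. Each normalized probability therefore changes by a factor of at most $e^{\theta\ln(3N)}=e^{\epsilon/2}$.

Call $w$ *bad* if $\mu_w$ and $a$ violate closeness on some set $A$. For each bad $w$, fix such an $A$ and let $\sigma(w)$ be the letter that moves $\mu_w(A)$ towards $a(A)$. Let $u$ and $u'$ be the mass of $A$ before and after rescaling, and put $s=\sqrt{u'}-\sqrt u$. Then $s^2=\eta\|A\|$. The value $u'$ lies between $u$ and $a(A)$, so $u'>0$ and $s\,a(A)\ge s\,u'$.

We apply $\ln r\ge1-1/r$ with $r=\sqrt{u'/u}$. Rescaling increases $Q$ by
$$a(A)\ln\frac{u'}u-(u'-u)\ge\frac{2s\,a(A)}{\sqrt{u'}}-s(\sqrt{u'}+\sqrt u)\ge s^2.$$
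Clipping cannot decrease $Q$, because each summand is concave and has its maximum at $a(x)\in[z/N,3z]$. Appending $\sigma(w)$ thus gives
$$\frac{\pi(w\sigma(w))}{\pi(w)}\ge\frac{p(A)}4e^{\theta\eta\|A\|}=\frac14\Big(\frac8\gamma\Big)^{\|A\|}\ge\frac2\gamma.$$
The map $w\mapsto w\sigma(w)$ is injective, since deleting the last letter recovers $w$. The bad words therefore have total probability at most $\gamma/2$. ∎

## 7 Analytical Evaluation

### 7.1 Privacy and Truthfulness

*Proof of Theorem 2.* For (a), use Section 6.1 with $\gamma=\delta/10$. For (b), use Section 6.2. In both cases let $K=256\eta$, which has the stated order.

With probability at least $1-Ne^{-\epsilon z/2}=1-\gamma/2$, all Laplace variables in line 2 of Figure 1 have absolute value at most $z$. Then $0\le D(x)-b(x)\le2z$ for all $x$, and so $b+a=D+z/N$. The added constant has total mass $z\le\eta$, which makes $b+a$ and $D$ $\eta$-close.

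By Theorem 7 or 9, $\mu$ and $a$ are $\eta$-close except with probability $\gamma/2$. Adding the same non-negative number to two numbers does not increase the distance between their square roots. Thus $b+\mu$ and $b+a$ are $\eta$-close as well.

With probability at least $1-\gamma$, therefore, $D$ itself qualifies in line 5. The selected dataset $S$ is then $16\eta$-close to $D$, and Theorem 4 shows that it is a $K$-proxy.

Line 2 is $(\epsilon/2,0)$-private. For fixed $b$, adding or removing a record changes one coordinate of $a$ by at most one. By composition and post-processing, lines 1 to 5 are $(\epsilon,\gamma)$-private in case (a) and $(\epsilon,0)$-private in case (b).

In case (a), line 6 makes soundness certain, because the empty dataset is sound for every $D$. This line reads the data, but on every input it changes the output with probability at most $\gamma$. It therefore raises the second privacy parameter to at most $\gamma+(1+e^\epsilon)\gamma\le\delta$. ∎

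Soundness cannot be made certain in case (b) without losing all utility. Under pure differential privacy every possible output is also possible on the empty dataset.

### 7.2 Optimality

Our lower bound does not require the publication to be a table or to contain any counts.

**Theorem 10.** *Let $\mathcal G$, $m$, $\epsilon$ and $\delta$ be as in Theorem 3. Suppose that an $(\epsilon,\delta)$-differentially private mechanism outputs a family $\mathcal F\subseteq\mathcal G$ such that, for every $D$, with probability at least $9/10$,*
$$\{G:D(G)\ge k\}\subseteq\mathcal F\subseteq\{G:D(G)\ge1\}.\tag{7}$$
*Then $k\ge c_0\,m^{3/2}\sqrt{\min\{m,\ln(1/\delta)\}}/\epsilon$ for an absolute constant $c_0>0$.*

Appendix B contains the proof.

*Proof of Theorem 3.* The upper bound is Theorem 2(a) if $\ln(1/\delta)\le m$, and Theorem 2(b) with $\gamma=1/10$ otherwise.

For the lower bound, let $S$ be a $K$-proxy, and let $\mathcal F$ consist of all rows that occur in some release in $\mathcal R(S)$. Soundness gives the second inclusion in (7). Put $k=\lceil17K\rceil$. If $D(G)\ge k$, then the release consisting of $k$ copies of $G$ is truthful for $D$. Trimming it twice gives a member of $\mathcal R(S)$, which is non-empty by (2). This gives the first inclusion, and Theorem 10 applies. ∎

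### 7.3 Complexity

The family $\mathcal A$ may contain $2^N-1$ sets. Lines 5 and 6 of Figure 1 involve exhaustive searches, and the strategy of Section 6.2 samples from a distribution on infinitely many words. We claim no useful bound on the running time, and we have not optimized the constants.

## 8 Related Work

Truthful private publishing has been studied by Li et al. [18], Gehrke et al. [10], Fouad et al. [8] and Bild et al. [1]. Each of these mechanisms produces a single release. The description of generalized tables by matchings is familiar from work on $k$-anonymity [12]. We know of no earlier private publication from which all $k$-anonymizations can be approximately recovered in truthful form.

Synthetic data for counting queries originates with Blum et al. [2] and private multiplicative weights [15, 16]. Fitzsimons [7] and Zou [24] recently obtained the optimal square-root error under pure differential privacy. The errors in these results grow with the size $n$ of the whole table, so they do not preserve classes of a fixed size.

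The closest technical predecessor is PREM by Ghazi et al. [11], which allows a relative error $\zeta$ and also charges records individually. For a query family $F$, its additive error is
$$\tilde O\Big(\frac{(\log n\,\log(1/\delta))^{3/2}\sqrt{\log N}\,\log|F|}{\zeta\epsilon}\Big)$$
under approximate privacy. Under pure privacy it grows like $\sqrt n$. Using PREM at each complexity and error scale in place of Section 6 would lead to thresholds that grow with $n$. The random cutoff of Lemma 6 and the likelihood score of Section 6.2 remove this dependence and make Theorem 3 tight. Mapping bad outcomes injectively to likelier ones, as in Theorem 9, is the Peierls argument of statistical physics. Moran and Yan [21] also analyze an exponential mechanism through maps between candidates.

Theorem 10 adapts known methods. It uses Tardos's fingerprinting distribution [23], the padding and composition ideas of Bun et al. [3], and the replication of records used by Steinke and Ullman [22]. The exponent $3/2$ is known, up to logarithmic factors, for numerical answers to marginal queries [3]. Lyu and Talwar [19] prove sharp bounds for worst-case query families. Our version concerns subcubes, uses only the information in (7), and loses no logarithmic factor.

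## 9 Summary and Discussion

Above the threshold $K$, a curator need not choose between synthetic and truthful data, or commit to an anonymization algorithm or a quality model. One private table supports any number of truthful releases. This also covers vertical partitioning, which [1] lists as future work. A projection is a release in which the other attributes are suppressed, so all projections are available from the same proxy.

The guarantee has limits besides its computational cost. The ungeneralized rows of the proxy need not be real. Different releases are truthful through different matchings, so their rows cannot be linked. Classes with at most $K$ rows are lost. A curator who needs only one fixed generalization can retain much smaller classes, for example with the method of [18].

## 10 Future Work

It remains open which transformation models admit proxies that can be computed efficiently. We have determined the optimal threshold only for binary cell suppression, and particular hierarchies may allow smaller values. We also do not know whether, under cell suppression, classes far above the threshold must lose on the order of $\sqrt{Kc}$ rows.

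## References

[1] R. Bild, K. A. Kuhn, and F. Prasser. SafePub: A truthful data anonymization algorithm with strong privacy guarantees. *PoPETs*, 2018(1):67–87, 2018.

[2] A. Blum, K. Ligett, and A. Roth. A learning theory approach to noninteractive database privacy. *J. ACM*, 60(2), 2013.

[3] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[4] A. Cohen. Attacks on deidentification's defenses. In *USENIX Security*, 2022.

[5] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.

[6] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

[7] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[8] M. R. Fouad, K. Elbassioni, and E. Bertino. A supermodularity-based differential privacy preserving algorithm for data anonymization. *IEEE TKDE*, 26(7), 2014.

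[9] S. R. Ganta, S. P. Kasiviswanathan, and A. Smith. Composition attacks and auxiliary information in data privacy. In *KDD*, 2008.

[10] J. Gehrke, M. Hay, E. Lui, and R. Pass. Crowd-blending privacy. In *CRYPTO*, 2012.

[11] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

[12] A. Gionis, A. Mazza, and T. Tassa. k-Anonymization revisited. In *ICDE*, 2008.

[13] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

[14] P. Hall. On representatives of subsets. *J. London Math. Soc.*, 10:26–30, 1935.

[15] M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. In *NIPS*, 2012.

[16] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

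[17] K. LeFevre, D. J. DeWitt, and R. Ramakrishnan. Mondrian multidimensional k-anonymity. In *ICDE*, 2006.

[18] N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy: Or, k-anonymization meets differential privacy. In *ASIACCS*, 2012.

[19] X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. In *STOC*, 2025.

[20] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[21] S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

[22] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 7(2), 2016.

[23] G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 55(2), 2008.

[24] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

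## A Proof of Lemma 6

*Proof.* Adding a pair with $g=0$ and $y=1$ changes neither side. We may thus assume $1=y_1\ge\dots\ge y_r>0$. Put
$$\Gamma_i=g_1+\dots+g_i,\qquad M_i=\frac1{y_i}\int_0^{y_i}e^{\Gamma(\xi)}d\xi.$$
The claim becomes $\sum_ig_iM_i\ge\psi(M_1)$.

We have $M_r=e^{\Gamma_r}$, and for $i<r$,
$$y_iM_i=(y_i-y_{i+1})e^{\Gamma_i}+y_{i+1}M_{i+1}.$$
So $M_i$ lies between $M_{i+1}$ and $e^{\Gamma_i}$, which implies $(\Gamma_i-\ln M_i)(M_i-M_{i+1})\ge0$. Since $\psi$ is convex and $\psi'=\ln$,
$$\Gamma_i(M_i-M_{i+1})\ge(\ln M_i)(M_i-M_{i+1})\ge\psi(M_i)-\psi(M_{i+1}).$$
Summation by parts gives
$$\sum_ig_iM_i=\sum_{i<r}\Gamma_i(M_i-M_{i+1})+M_r\ln M_r\ge\psi(M_1)+M_r\ge\psi(M_1).\qquad∎$$

## B Proof of Theorem 10

*Proof.* Define
$$d=\lfloor m/2\rfloor,\quad C=1024\pi^2,\quad\lambda=\min\Big\{\ln\frac1\delta,\frac dC\Big\},\quad r=\Big\lfloor\sqrt{\frac d{C\lambda}}\Big\rfloor,\quad w=\Big\lfloor\frac\lambda{2\epsilon}\Big\rfloor.$$
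For sufficiently large $m$ we have $\lambda\ge2\ln m\ge2$, and hence $r,w\ge1$. The product $drw$ is at least a constant times $d^{3/2}\sqrt\lambda/\epsilon$. It therefore suffices to derive a contradiction from the assumption $k\le drw/160$.

*The dataset.* There are $d$ groups of $r$ users, and each user contributes $w$ identical records. In group $i$, the first $d$ attributes form the $i$-th unit vector. The next $d$ attributes are the *payload*. A remaining attribute, if there is one, is zero.

The *cell* $(i,j)$ consists of the $j$-th payload bits of the $r$ users in group $i$. Each cell independently receives a bias $p_{ij}$ as follows.

- With probability $1/4$ the bias is $0$, and with probability $1/4$ it is $1$.
- Otherwise the cell is *active*. Its bias is then $\sin^2\varphi$, where $\varphi$ is uniform on $[\varphi_0,\pi/2-\varphi_0]$ and $\sin^2\varphi_0=p_0:=1/(8r)$.

Given the biases, all bits are independent, and a bit in cell $(i,j)$ equals one with probability $p_{ij}$.

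*Decoding.* For $I\subseteq\{1,\dots,d\}$ and $\beta\in\{0,1\}$, let $G(I,j,\beta)$ be the subcube that fixes attribute $i$ to zero for each $i\le d$ outside $I$, and fixes payload bit $j$ to $\beta$. It covers exactly those records of the groups in $I$ whose $j$-th payload bit is $\beta$.

Call $o\in\{0,1\}^d$ *supported for $j$* if $G(I,j,\beta)\in\mathcal F$ whenever $|I|\ge d/80$ and $o$ is constantly $\beta$ on $I$. Let $(o_{ij})_i$ be the first such vector, or zero if there is none. This is a function of $\mathcal F$ alone. Call a cell *wrong* if all of its bits differ from $o_{ij}$.

Suppose that (7) holds. The vector of majority bits is supported, because the corresponding subcubes cover at least $(d/80)(rw/2)\ge k$ records. So the decoded vector is supported. For fixed $j$ and $\beta$, fewer than $d/80$ cells are wrong with $o_{ij}=\beta$, since otherwise $\mathcal F$ would contain a subcube that covers no record. Allowing for the failure of (7), the expected fraction of wrong cells is at most $1/40+1/10=1/8$.

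Let $F_{ij}(\mathbf x)$ be the expectation of $o_{ij}$ given that the bits of cell $(i,j)$ are $\mathbf x$. Each of the two constant patterns has probability at least $1/4$. The cell is therefore wrong with probability at least $\frac14(F_{ij}(\mathbf 0)+1-F_{ij}(\mathbf 1))$. It follows that
$$\frac1{d^2}\sum_{i,j}\big(F_{ij}(\mathbf 1)-F_{ij}(\mathbf 0)\big)\ge\frac12.\tag{8}$$

*Correlation.* For a user $u$ in group $i$ with payload bits $x_{uj}$, define
$$X_u=\sum_{j:\,(i,j)\text{ active}}o_{ij}\,\frac{x_{uj}-p_{ij}}{\sqrt{p_{ij}(1-p_{ij})}}.$$
Fix a cell $(i,j)$. Given its bits, $o_{ij}$ is independent of its bias. Hence $f(p)=\mathbb E[o_{ij}\mid p_{ij}=p]$ is the expectation of $F_{ij}$ on $r$ independent bits of bias $p$. Differentiating this polynomial gives
$$\mathbb E\Big[o_{ij}\sum_u(x_{uj}-p)\ \Big|\ p_{ij}=p\Big]=p(1-p)f'(p).$$

Let $\ell\le\pi/2$ be the length of the range of $\varphi$. Since $dp/d\varphi=2\sqrt{p(1-p)}$, the contribution of the cell to $\sum_u\mathbb EX_u$ is
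$$\frac{f(1-p_0)-f(p_0)}{4\ell}\ge\frac{F_{ij}(\mathbf 1)-F_{ij}(\mathbf 0)-2rp_0}{4\ell}.$$
By (8) and $2rp_0=1/4$, the sum over all cells is at least $d^2/(8\pi)$. One of the $dr$ users therefore has $\mathbb EX_u\ge2\tau$, where $\tau=d/(16\pi r)$.

Each standardized bit has variance one, so $\mathbb EX_u^2\le d^2$. The Cauchy–Schwarz inequality gives $2\tau\le\tau+d\sqrt{P[X_u>\tau]}$. Thus
$$P[X_u>\tau]\ge\frac{\tau^2}{d^2}=\frac4{Cr^2}\ge\frac{4\lambda}d.\tag{9}$$

*Privacy.* Define $X_u'$ like $X_u$, but with the decoded bits taken from a run on the dataset without the $w$ records of $u$. Given the biases and this output, $X'_u$ is a sum of at most $d$ independent centered terms. Each has variance at most one and absolute value at most $\sqrt{8r}$. Bernstein's inequality gives
$$P[X_u'>\tau]\le\exp\Big(-\frac{\tau^2}{2d+\frac23\sqrt{8r}\,\tau}\Big)\le\exp\Big(-\frac{\tau^2}{4d}\Big)\le e^{-\lambda}.$$

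We apply group privacy for each fixed choice of biases and bits, and then average. Using $\delta^{3/4}\le e^{-3\lambda/4}$ and $\delta^{1/4}\le\epsilon/m$, we obtain
$$P[X_u>\tau]\le e^{\lambda/2}\big(e^{-\lambda}+w\delta\big)\le e^{-\lambda/2}+\frac\lambda2e^{-\lambda/4}\,\frac{\delta^{1/4}}\epsilon\le\frac2m\le\frac1d.$$
This contradicts (9). ∎
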